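# A Square-Root Law for Dimensionality Reduction in Two-Stage Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many linear factors are needed to preserve the expected recourse cost of a two-stage stochastic program for all first-stage decisions. For Gaussian right-hand sides and $d$ first-stage variables, the worst-case answer at a fixed small accuracy is $\Theta(\sqrt d)$. The upper bound holds for every covariance matrix and every problem with complete recourse, whatever the dimension of the data. It is attained by a random sketch that ignores the downstream problem, while the lower bound applies to all linear factor models. The same analysis shows that about $\sqrt d/\varepsilon^2$ observations are necessary and sufficient, up to a logarithmic factor, to select an $\varepsilon$-optimal decision among $2^d$. For transshipment networks with $n$ nodes and symmetric costs, $O(\varepsilon^{-3}\log^4 n)$ factors suffice. Principal component analysis and its prescriptive variant can require $\Omega(n)$ factors on such networks.

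## 1 Introduction

Planning models for supply chains and mobility systems often face demand with thousands of coordinates. Before such a model is optimized, the demand is commonly replaced by a linear combination of a few factors. The number of factors governs the dimension of the integrals to be evaluated and the size of decision rule formulations.

He and Mak [1] argued that this reduction should be judged by its effect on the expected recourse cost, and that the guarantee should hold whichever first-stage decision is taken. They proposed prescriptive principal component analysis (PPCA), which searches locally for a projection minimizing a bound on this error. On a 49-node transshipment problem, fewer than five factors gave optimality gaps of 2–3%. Their work leaves a basic question open: *must an accurate low-dimensional representation exist, and how small can it be?* We answer it for Gaussian uncertainty, without assuming that the covariance matrix is close to low rank.

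We make three contributions. First, we prove that $O(\sqrt d)$ factors suffice at fixed accuracy, where $d$ is the number of first-stage variables (Theorem 1 and Corollary 1). To our knowledge, the best general bound previously available was linear in $d$ and came from scenario sampling. Second, we prove that the square root is optimal, both for the number of factors and for the number of observations needed to make a good decision (Theorem 2). Third, for the transshipment model of [1], we reduce the bound to a power of $\log n$ (Theorem 3).

| Uncertainty | Recourse problem | Worst-case number of factors at fixed accuracy |
|---|---|---|
| arbitrary | arbitrary | $\Omega(d)$ |
| Gaussian | arbitrary | $\Theta(\sqrt d)$ |
| Gaussian | transshipment on $n$ nodes | $O(\log^4 n)$ |

### 1.1 Related Literature

Three lines of research bear on our results.

*Dimensionality Reduction for Decisions.* Decision-aware methods have been developed for prediction [2], covariance estimation [3], moment-based robust optimization [4] and linear programs with uncertain costs [5]. Like [1], they adapt to a given instance, whereas we bound the dimension needed over all instances. Random projections have also been used to aggregate the constraints of a single deterministic linear program [6].

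*Sampling in Stochastic Programming.* A set of $k$ scenarios is a particular $k$-factor model. The classical guarantee for sample average approximation uses on the order of $\varepsilon^{-2}\log N$ scenarios for $N$ decisions [7], which is linear in $d$ when $N=2^d$. Linear dependence on $d$ is necessary for uniform convergence in general stochastic convex optimization [8]. Stochastic approximation avoids it in favorable geometries [9], but needs a convex first stage and produces no model of the uncertainty. General bounds for parametric plug-in methods grow with the number of parameters [10]. Our bound grows like $\sqrt{\log N}$ and is independent of that number.

*Gaussian Processes and Electrical Flows.* Our sketch is the random map of Johnson and Lindenstrauss [11] and Gordon [12], which also underlies the Gaussian multiplier bootstrap. The usual comparison bounds for Gaussian maxima [13, 14] involve the logarithm of the number of terms. Here this is the logarithm of the number of dual vertices, which can be of order $n$. Dimension-free sparsification theorems [15, 16] approximate a single supremum by a representation tailored to it. We need one distribution that serves exponentially many suprema, and our main new tool for this is a stability estimate (Lemma 2). We borrow a device from Pisier's bound on the Rademacher projection [17] and, for networks, the localization of electrical flows [18, 19].

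## 2 Dimensionality Reduction for Stochastic Optimization

The problem of interest is

$$\min_{x\in X}\ c^Tx+\mathbb E[h(\tilde z-D^Tx)],\qquad h(z)=\min\{b^Ty:Ay=z,\ y\ge0\}=\max_{w\in P}w^Tz. \tag{1}$$

Here $\tilde z\in\mathbb R^n$, and $X\subseteq\mathbb R^d$ need not be convex. We assume complete recourse with finite cost, so that $P=\{w:A^Tw\le b\}$ is a nonempty polytope. The inequality form in [1] is a special case. Unless stated otherwise, $\tilde z=\mu+\tilde z_0$ with $\tilde z_0\sim\mathcal N(0,\Sigma)$. Define

$$F(u)=\mathbb E[h(u+\tilde z_0)],\qquad \|u\|=\tfrac12\big(h(u)+h(-u)\big),\qquad \omega=F(0)=\mathbb E\|\tilde z_0\|.$$

The objective in (1) is $c^Tx+F(\mu-D^Tx)$, and $\|\cdot\|$ is a seminorm. Jensen's inequality and subadditivity give

$$h(u)\le F(u)\le h(u)+F(0),\qquad -h(-v)\le F(u+v)-F(u)\le h(v). \tag{2}$$

Thus $\omega$ is the largest cost that uncertainty adds to any plan. We measure errors in this unit and assume $\omega>0$.

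A *$k$-factor model* is an integrable random vector $\hat z_0$ supported in an affine subspace of dimension at most $k$. Its expected recourse cost is $\hat F(u)=\mathbb E[h(u+\hat z_0)]$. Following [1], we judge it by $|\hat F(u)-F(u)|$.

Throughout, $|\cdot|$ is the Euclidean norm, $\varepsilon\in(0,1/2]$, and $C$ is an absolute constant whose value may change between occurrences.

### 2.1 The Limitation of Projections

PCA and PPCA retain a covariance matrix $\Sigma_1\preceq\Sigma$ and discard the remainder. This restriction can rule out any substantial reduction.

**Proposition 1.** *Let $h(z)=\sum_i\max\{z_i,0\}$ and $\Sigma=I$. If $\hat z_0\sim\mathcal N(0,\Sigma_1)$, where $\Sigma_1\preceq\Sigma$ has rank $k$, then $\hat F(0)\le\sqrt{k/n}\,F(0)$. However, some one-factor model has $\hat F\equiv F$.*

*Proof.* We have $\hat F(0)/F(0)=\frac1n\sum_i(\Sigma_1)_{ii}^{1/2}\le(\operatorname{tr}\Sigma_1/n)^{1/2}\le\sqrt{k/n}$. Since $h$ is separable, the model $\hat z_0=(\xi,\dots,\xi)$ with $\xi\sim\mathcal N(0,1)$ is exact. ∎

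### 2.2 Sketched Factor Models

The example suggests letting many coordinates share the same factors at their full variance. Draw $z_1,\dots,z_k$ independently from $\mathcal N(0,\Sigma)$, fix them as loadings, and set

$$\hat z_0=\frac1{\sqrt k}\sum_{j=1}^k\xi_jz_j,\qquad \xi\sim\mathcal N(0,I_k). \tag{3}$$

We call (3) the *sketch*. It is Gaussian with covariance $\hat\Sigma=\frac1k\sum_jz_jz_j^T$, and (2) also holds for its cost $\hat F$. Probabilities below refer to the choice of loadings.

If $\Sigma\succ0$, the sketch can be written in the form $VV^T\tilde z_0$ used in [1], with a non-orthonormal $V\in\mathbb R^{n\times k}$. It suffices to take $VV^T=\Sigma^{-1/2}(\Sigma^{1/2}\hat\Sigma\Sigma^{1/2})^{1/2}\Sigma^{-1/2}$.

### 2.3 The Square-Root Bound

For $N\ge3$, let

$$k_*(N,\varepsilon)=\frac{\sqrt{\log N}}{\varepsilon^2}\,\min\Big\{\log\frac{\log N}{\varepsilon},\ \frac1\varepsilon\log\frac1\varepsilon\Big\}.$$

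**Theorem 1.** *Let $U\subset\mathbb R^n$ have at most $N$ points, and let $k\ge Ck_*(N,\varepsilon)$. With probability at least $0.9$, the sketch satisfies*

$$|\hat F(u)-F(u)|\le\varepsilon\omega\qquad\text{for all }u\in U.$$

For binary decisions, take $N=2^d$. Then $O(\varepsilon^{-2}\sqrt d\,\log(d/\varepsilon))$ factors suffice, and so do $O(\sqrt d)$ for fixed $\varepsilon$.

Ordinary concentration and a union bound would require $k$ of order $\log N$. The gain comes from combining two facts. A typical sketch distorts distances in the normalized dual polytope by at most about $\eta=k^{-1/2}$. For each $u$, it also lies within Frobenius distance about $\Delta=\sqrt{(\log N)/k}$ of another such sketch that is accurate at $u$. We show that the costs under the two sketches are close as soon as the *product* $\eta\Delta=\sqrt{\log N}/k$ is small, even when $\Delta$ is large. The proof is in Appendix A.1.

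**Corollary 1.** *Let $R\ge1$, $N=(17R/\varepsilon^2)^{d+1}$ and $k\ge Ck_*(N,\varepsilon)$. With probability at least $0.9$,*

$$|\hat F(u)-F(u)|\le\varepsilon\max\{\omega,\|u\|/R\}\qquad\text{for all }u=\mu-D^Tx,\ x\in\mathbb R^d.$$

*If $h$ is a seminorm, the right side is at most $\varepsilon F(u)$.*

*Proof.* These vectors $u$ span a space of dimension at most $d+1$. By volume comparison, its ball $\{\|u\|\le2R\omega/\varepsilon\}$ has an $(\varepsilon\omega/4)$-net of at most $N$ points that includes $0$. Apply Theorem 1 to the net with accuracy $\varepsilon/2$.

By (2), $\hat F-F$ is 2-Lipschitz for $\|\cdot\|$, so the error on the ball is at most $\varepsilon\omega$. Outside the ball, (2) bounds the error by $\max\{F(0),\hat F(0)\}\le2\omega\le\varepsilon\|u\|/R$. If $h$ is a seminorm, then $F$ is even and convex, so $F(u)\ge\max\{\omega,\|u\|\}$. ∎

The proofs apply to any compact convex $P$. Hence, for every norm on $\mathbb R^n$ and every Gaussian vector, some Gaussian vector of rank $O_\varepsilon(\sqrt n)$ has the same expected distance to every point, up to a factor $1\pm\varepsilon$.

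The sketch can also be obtained directly from data.

**Corollary 2.** *Suppose that $k\ge400/\varepsilon^2$ and that the sketch has error at most $\varepsilon\omega$ on $\mu-D^TX$ with probability at least $0.9$. Fit a Gaussian to $k+1$ independent observations of $\tilde z$, using their sample mean and unbiased sample covariance. With probability at least $0.8$, every optimal solution of the fitted problem is within $3\varepsilon\omega$ of optimal in (1).*

*Proof.* The sample covariance has the law of $\hat\Sigma$. The error $v$ of the sample mean satisfies $\mathbb E\|v\|=\omega/\sqrt{k+1}$, so $2\|v\|\le\varepsilon\omega$ with probability at least $0.9$. By (2), the difference between the fitted and true objectives then lies, for all $x\in X$, in one interval of length $3\varepsilon\omega$. ∎

*Beyond Gaussian data.* Consider $\tilde z=\mu+\tilde y+\tilde r\tilde z_0$, where $(\tilde y,\tilde r)$ is integrable and independent of $\tilde z_0$, $\tilde r\ge0$ and $\mathbb E\tilde r=1$. Theorem 1, and Theorem 3 below, hold with the same $\omega$ when $\tilde z_0$ is replaced by its sketch. This covers multivariate $t$ distributions with finite mean. It also covers arbitrary $q$-factor models with independent Gaussian noise, which reduce to $q+k$ factors.

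### 2.4 Tightness of the Bound

The sketch uses neither $h$ nor $X$. In the worst case, knowing them does not improve the dependence on $d$.

**Theorem 2.** *There is a constant $c_0>0$ such that the following hold for all large $d$. In each part, $h$ is a polyhedral seminorm, $n\le2d$ and $|X|\le2^d$.*

*(a) In some Gaussian instance, every $k$-factor model with $|\hat F-F|\le10^{-3}F$ on $\mu-D^TX$ has $k\ge c_0\sqrt d$.*

*(b) In some non-Gaussian instance, every such model has $k\ge c_0d$.*

*(c) Let $\varepsilon\le1/20$. For some $h,D,X$, with $c=0$, every procedure that returns an $\varepsilon\omega$-optimal decision with probability at least $0.8$ under every centered Gaussian law needs at least $c_0\sqrt d/\varepsilon^2$ observations.*

In (a), the factors may have any joint distribution. Part (b) shows that the square-root law requires a distributional assumption. Part (c) shows that Theorem 1 and Corollary 2 give the minimax sample size, in both $d$ and $\varepsilon$, up to a factor $\log(d/\varepsilon)$. The proof is in Appendix A.2.

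## 3 Case Study: Transshipment Networks

### 3.1 Problem Setting

The inventory and vehicle repositioning applications in [1] share one recourse problem. Given net demand $z_i$ at each of $n\ge2$ nodes, the firm ships from $i$ to $j$ at unit cost $c_{ij}>0$ and pays $p_i>0$ per unit of unmet demand:

$$h(z)=\min_{y,s\ge0}\Big\{\sum_{i\ne j}c_{ij}y_{ij}+\sum_ip_is_i:\ \sum_{j\ne i}(y_{ji}-y_{ij})+s_i\ge z_i\ \ \forall i\Big\}. \tag{4}$$

The dual polytope is $P=\{w:0\le w_i\le p_i,\ w_j-w_i\le c_{ij}\}$. Let $\kappa=\max_{i\ne j}c_{ij}/c_{ji}$, so that $\kappa=1$ for distance-based costs. A missing link is represented by the cost $\max_ip_i$ in both directions.

### 3.2 Performance Guarantee

**Theorem 3.** *For the recourse problem (4), let $k\ge C\kappa^2\varepsilon^{-3}\log^4n$. With probability at least $0.9$, the sketch satisfies*

$$|\hat F(u)-F(u)|\le\varepsilon\omega\qquad\text{for all }u\in\mathbb R^n.$$

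The bound does not depend on the topology, the range of the costs, or the spectrum of $\Sigma$. The unit $\omega$ is the cost of uncertainty *after* optimal transshipment, which can be far smaller than the cost without pooling. Since all $u$ are covered, one sketch serves every first-stage problem on the network, including problems with integer facility decisions. By Corollary 2, the same polylogarithmic number of demand observations yields near-optimal decisions.

The proof, in Appendix A.3, smooths $h$ so that its Hessian is the inverse of a graph Laplacian. Localization of electrical flows then limits how strongly this Hessian can respond to the errors in $\hat\Sigma$.

## 4 Conclusion

Under Gaussian uncertainty, every two-stage linear program of the form (1) has an accurate representation with $O(\sqrt d)$ factors, and this order is optimal. Transshipment networks with symmetric costs need only polylogarithmically many.

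Several questions remain. First, the recourse problems in Theorem 2 may have exponential size, and we do not know the right order for recourse problems of polynomial size. We also do not claim that the exponents in Theorem 3 are optimal. Second, our guarantees concern the reduced program with optimal recourse. Restricting that program to linear decision rules introduces a further error, which we have not analyzed.

## Appendix A: Proofs

The letters $g,\xi,\zeta$ denote standard Gaussian vectors, and $G$ is an $n\times k$ standard Gaussian matrix. The Gaussian width of a compact set is $\operatorname{gw}(Y)=\mathbb E\max_{y\in Y}y^Tg$. It satisfies $\operatorname{diam}Y\le\sqrt{2\pi}\operatorname{gw}(Y)$. We use the following standard facts.

- **(G1) Matrix deviation** [20]. If $Y=-Y$, then $\mathbb E\sup_{v\in Y}\big||G^Tv|-\sqrt k|v|\big|\le C\operatorname{gw}(Y)$.
- **(G2) Sudakov–Fernique** [13]. If finite Gaussian families $(Z_t)$ and $(Z'_t)$ have equal means and $\operatorname{Var}(Z_s-Z_t)\le\operatorname{Var}(Z'_s-Z'_t)$ for all $s,t$, then $\mathbb E\max Z_t\le\mathbb E\max Z'_t$.
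- **(G3) Interpolation.** Let $f$ be smooth with bounded first and second derivatives, and let $y_s\sim\mathcal N(0,s\Sigma_1+(1-s)\Sigma_0)$. Then $\mathbb Ef(y_1)-\mathbb Ef(y_0)=\frac12\int_0^1\langle\mathbb E\nabla^2f(y_s),\Sigma_1-\Sigma_0\rangle\,ds$.
- **(G4) Concentration** [21]. A 1-Lipschitz function of $g$ has variance at most 1. If $\mathbb P(g\in\mathcal A)\ge1/2$, then $\mathbb P(\operatorname{dist}(g,\mathcal A)>t)\le e^{-t^2/2}$.
- **(G5) Dudley and Urysohn** [17]. A centered Gaussian process with covering numbers $N(s)$ in its $L_2$ metric has expected supremum at most $C\int_0^\infty\sqrt{\log N(s)}\,ds$. A compact $Y\subset\mathbb R^r$ has volume at most that of a ball of radius $\operatorname{gw}(Y)/\mathbb E|g|$.

### A.1 Proof of Theorem 1

Rescale $h$ so that $\omega=1$, and let $K=\Sigma^{1/2}P$. Then $\operatorname{gw}(K)=1$. For a convex function $f$ whose subgradients lie in $K$, and for $S\in\mathbb R^{n\times k}$, define $\Phi_f(S)=\mathbb Ef(S\xi)$. With $f_u(y)=h(u+\Sigma^{1/2}y)$, we have

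$$F(u)=\mathbb Ef_u(g),\qquad \hat F(u)=\Phi_{f_u}(G/\sqrt k).$$

For the extension in Section 2.3, take instead $f_u(y)=\mathbb Eh(u+\tilde y+\tilde r\Sigma^{1/2}y)$, whose subgradients also lie in $K$.

Let $\eta=C_1/\sqrt k$, and call $S$ *good* if

$$\big||S^Tv|-|v|\big|\le\eta\quad\forall v\in K-K,\qquad\text{and}\qquad\operatorname{gw}(S^TK)\le100. \tag{5}$$

For $S=G/\sqrt k$ we have $\mathbb E\operatorname{gw}(S^TK)=\mathbb E|\xi|/\sqrt k\le1$. By (G1) and Markov's inequality, we can fix an absolute constant $C_1$ such that $G/\sqrt k$ is good with probability at least $0.98$. The hypothesis on $k$ ensures $\eta\le1/2$.

The first lemma extends (5) to certain matrices, using Pisier's method for extracting the linear part of a function [17].

**Lemma 1.** *Let $S$ be good. Let $M=\mathbb E[v\zeta^T]\,O$, where $v$ is a $K$-valued random vector and $O$ is a matrix with $\|O\|_{\rm op}\le1$. Then*

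$$\big|\|S^TM\|_F-\|M\|_F\big|\le\eta':=9\eta\lceil\log_2(1/\eta)\rceil.$$

*Proof.* Replacing $\zeta$ by $O^T\zeta+(I-O^TO)^{1/2}\zeta'$, with $\zeta'$ independent, we may assume $O=I$. Replacing $v$ by $\mathbb E[v\mid\zeta]$, we may assume that $v$ is a function of $\zeta$.

Let $v=\sum_{j\ge0}v_j$ be its Hermite expansion by degree, so that $v_1=M\zeta$. For $|\rho|\le1/2$, Mehler's formula gives

$$v^\rho:=\sum_j\rho^jv_j=\mathbb E\big[v(\rho\zeta+\sqrt{1-\rho^2}\,\zeta'')\mid\zeta\big]\in K,$$

where $\zeta''$ is an independent copy of $\zeta$.

Put $q=\lceil\log_2(1/\eta)\rceil$. Bernstein's inequality gives $|p'(0)|\le2q\max_{[-1/2,1/2]}|p|$ for polynomials of degree at most $q$. By the Hahn–Banach theorem, some signed measure $\chi$ on $[-1/2,1/2]$, of total variation at most $2q$, satisfies $\int p\,d\chi=p'(0)$ for these polynomials. Its total mass is zero, so $y=\int v^\rho\,d\chi(\rho)$ takes values in $q(K-K)$. By (5),

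$$\big|\|S^Ty\|_{L_2}-\|y\|_{L_2}\big|\le q\eta.$$

Moreover, $y-M\zeta=\sum_{j>q}(\int\rho^jd\chi)v_j$, and each coefficient has absolute value at most $q2^{-q}\le q\eta$. Both $K$ and $S^TK$ have diameter less than 4. By orthogonality, $y-M\zeta$ and $S^T(y-M\zeta)$ therefore have $L_2$ norm at most $4q\eta$. Since $\|M\zeta\|_{L_2}=\|M\|_F$, and likewise for $S^TM$, the claim follows. ∎

**Lemma 2 (Stability).** *Let $S,S'$ be good, with $\|S-S'\|_F\le\Delta$. Suppose $\Delta\ge\eta$ and $\theta:=\eta\Delta\le1/2$. For every convex $f$ with subgradients in $K$,*

$$|\Phi_f(S)-\Phi_f(S')|\le C\min\Big\{\big(\theta\log\tfrac1\theta\big)^{1/3},\ \big(\theta\log\tfrac1\eta\big)^{1/2}\Big\}.$$

*Proof.* By monotone convergence, we may assume $f(y)=\max_{t\in T}(\alpha_t+t^Ty)$ for a finite set $T\subset K$. Put $W=S-S'$.

*First bound.* Let $r=\lceil\Delta/\eta\rceil$, so that $\eta\sqrt r\le\sqrt{2\theta}$. Split $W=W_1+W_2$, where $W_1$ retains the $r$ largest singular values. Then $\|W_2\|_{\rm op}\le\Delta/\sqrt r\le\sqrt\theta$. For $v\in T-T$, (5) and the triangle inequality give

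$$|S^Tv|\le|S'^Tv|+\min\{2\eta,|W_1^Tv|\}+\sqrt\theta\,|v|. \tag{6}$$

The set $Y=W_1^TT$ is an orthogonal projection of $W^TT$ onto a space of dimension at most $r$. We may thus regard it as a subset of $\mathbb R^r$ with $\operatorname{gw}(Y)\le200$. Let $Z$ be the centered Gaussian process on $Y$ with covariance $4\eta^2\exp(-|y-y'|^2/(4\eta^2))$. Its increments satisfy

$$\min\{2\eta,|y-y'|\}^2\le\operatorname{Var}(Z(y)-Z(y'))\le2\min\{2\eta,|y-y'|\}^2.$$

Urysohn's inequality, applied to the $(s/2)$-neighborhood of $Y$, shows that an $s$-separated subset of $Y$ has at most $(1+C/(s\sqrt r))^r$ points. Dudley's inequality then gives

$$\mathbb E\max_YZ\le C\int_0^{2\eta\sqrt r}\sqrt{\log(1+C/s)}\,ds\le C\sqrt{\theta\log(1/\theta)}.$$

For $0<\gamma\le1$ we have $(a_1+a_2+a_3)^2\le(1+\gamma)a_1^2+\frac4\gamma(a_2^2+a_3^2)$. Take $\xi,Z,g$ independent. By (6) and (G2),

$$\begin{aligned}\Phi_f(S)&\le\mathbb E\max_{t\in T}\Big[\alpha_t+\sqrt{1+\gamma}\,t^TS'\xi+\frac2{\sqrt\gamma}\big(Z(W_1^Tt)+\sqrt\theta\,t^Tg\big)\Big]\\&\le\Phi_f(S')+50\gamma+C\sqrt{\theta\log(1/\theta)/\gamma}.\end{aligned}$$

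Choose $\gamma=(\theta\log(1/\theta))^{1/3}$. Exchanging $S$ and $S'$ completes the first bound.

*Second bound.* Approximating the maximum uniformly by log-sum-exp functions, we may assume that $f$ is smooth and convex, with bounded Hessian and gradient in $K$. For $s\in(0,1)$ set

$$B=[\sqrt s\,S,\ \sqrt{1-s}\,S'],\qquad H=\mathbb E\nabla^2f(B\zeta),\qquad \Gamma=SS^T-S'S'^T.$$

By (G3), $\Phi_f(S)-\Phi_f(S')=\frac12\int_0^1\langle H,\Gamma\rangle\,ds$. Gaussian integration by parts gives $M:=HB=\mathbb E[\nabla f(B\zeta)\zeta^T]$. Hence $Q:=B^THB\succeq0$ satisfies $\operatorname{tr}Q\le\operatorname{gw}(B^TK)\le200$.

For $\lambda>0$ let $M_\lambda=\lambda M(Q+\lambda I)^{-1}$. Since $(a\lambda/(a+\lambda))^2\le a\lambda/4$ for $a\ge0$,

$$s\|S^TM_\lambda\|_F^2+(1-s)\|S'^TM_\lambda\|_F^2=\|\lambda Q(Q+\lambda I)^{-1}\|_F^2\le50\lambda.$$

So one of the two norms on the left is at most $\sqrt{50\lambda}$. By Lemma 1, both are within $\eta'$ of $\|M_\lambda\|_F$. The difference of their squares is $\langle M_\lambda M_\lambda^T,\Gamma\rangle$, and therefore

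$$\|M_\lambda\|_F\le C(\sqrt\lambda+\eta'),\qquad|\langle M_\lambda M_\lambda^T,\Gamma\rangle|\le C\eta'(\sqrt\lambda+\eta'). \tag{7}$$

Let $\lambda_0=\eta'/\Delta$ and $\beta=\sqrt{\eta'\Delta}+\eta'\Delta$. Write $H=H_1+H_2$, where

$$H_1=M(Q+\lambda_0I)^{-1}M^T=\int_{\lambda_0}^\infty M_\lambda M_\lambda^T\,\frac{d\lambda}{\lambda^2}.$$

Integrating (7) gives $|\langle H_1,\Gamma\rangle|\le C\beta$. The symmetric matrix $H_2$ satisfies $H_2B=M_{\lambda_0}$. Since $\Gamma=WS^T+S'W^T$, (7) also gives

$$|\langle H_2,\Gamma\rangle|\le\Delta\big(\|H_2S\|_F+\|H_2S'\|_F\big)\le C\beta\big(s^{-1/2}+(1-s)^{-1/2}\big).$$

Integration over $s$ yields $|\Phi_f(S)-\Phi_f(S')|\le C\beta$. This proves the second bound when $\eta'\Delta\le1$. Otherwise the bound is immediate, because both values lie in $[f(0),f(0)+100]$. ∎

We now prove the theorem. Let $S=G/\sqrt k$ and fix $u\in U$. Given $\xi$, the vector $S\xi$ has the law of $\rho g$, where $\rho=|\xi|/\sqrt k$. For fixed $\rho$ we have $|\mathbb Ef_u(\rho g)-\mathbb Ef_u(g)|\le|\rho-1|\operatorname{gw}(K)$. Thus

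$$|\mathbb E\Phi_{f_u}(S)-F(u)|\le\mathbb E|\rho^2-1|\le\sqrt{2/k}.$$

After subtracting a linear function, $f_u$ is $\sqrt{2\pi}$-Lipschitz. Hence $\Phi_{f_u}$ is $\sqrt{2\pi}$-Lipschitz in the Frobenius norm, and $\operatorname{Var}\Phi_{f_u}(S)\le2\pi/k$ by (G4). By Chebyshev's inequality, the closed set

$$\mathcal A_u=\{S'\text{ good}:\ |\Phi_{f_u}(S')-F(u)|\le10/\sqrt k\}$$

contains $S$ with probability at least $1/2$.

Set $\Delta=\max\{\eta,\sqrt{2\log(100N)/k}\}$. By (G4) and a union bound, with probability at least $0.97$ the matrix $S$ is good and lies within distance $\Delta$ of every $\mathcal A_u$. Here $\theta=\eta\Delta\le C\sqrt{\log N}/k$, which is at most $1/2$ by the hypothesis on $k$. Lemma 2 gives, for all $u\in U$,

$$|\hat F(u)-F(u)|\le\frac{10}{\sqrt k}+C\min\Big\{\big(\theta\log\tfrac1\theta\big)^{1/3},\ (\theta\log k)^{1/2}\Big\}.$$

Using the first term of the minimum, the right side is at most $\varepsilon$ once $k\ge C\varepsilon^{-3}\sqrt{\log N}\log(1/\varepsilon)$. Using the second, it is at most $\varepsilon$ once $k\ge C\varepsilon^{-2}\sqrt{\log N}\log(\varepsilon^{-1}\log N)$. ∎

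### A.2 Proof of Theorem 2

We let the first-stage decision select one of many seminorms. By Hoeffding's inequality for random sign vectors, there are $\lfloor e^{d/16}\rfloor$ unit vectors $\phi_j\in\mathbb R^d$ with $|\phi_i^T\phi_j|\le1/2$ for $i\ne j$. Given at most this many seminorms $f_j\le|\cdot|$ on $\mathbb R^m$, with $m$ even, define

$$h(a,x)=\max_j\{|\phi_j^Tx|+f_j(a)\},\qquad\tilde z=(\tilde a,0),\qquad D^Tx=(0,-x),$$

where $\mathbb E\tilde a=0$. Put $u_j=(0,\phi_j)$.

The seminorm $h$ can be approximated by polyhedral seminorms within any factor greater than 1. All conclusions below hold with slack, so it suffices to treat $h$ itself.

**Lemma 3.** *Suppose $\mathbb E|\tilde a|=1$, $\mathbb E|\tilde a|^2\le2$, $f_0=0$ and $f_1=|\cdot|$. Suppose that for every subspace $W\subseteq\mathbb R^m$ of dimension at most $k+1$, some $j$ satisfies*

$$f_j\le0.1|\cdot|\ \text{ on }W,\qquad\mathbb Ef_j(\tilde a)\ge1/2. \tag{8}$$

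*Then every $k$-factor model has relative error greater than $1.4\times10^{-3}$ at one of the points $0$, $\pm20u_0$, $\pm160u_j$.*

*Proof.* For $y=(a,x)$ let $\psi_{j,R}(y)=\frac12[h(y+Ru_j)+h(y-Ru_j)]-R$. Since $h$ is a seminorm and $h(u_j)=1$,

$$(h(y)-R)^+\le\psi_{j,R}(y)\le h(y).$$

If $h(y)\le R/4$, the $j$th term in $h(y\pm Ru_j)$ is at least $3R/4$, and all other terms are at most $3R/4$. In that case $\psi_{j,R}(y)=f_j(a)$.

Let the model $\hat y=(\hat a,\hat x)$ have relative error at most $\delta$ at the listed points. At $0$ this gives $\mathbb Eh(\hat y)\le1+\delta$. Next, $h(a,\pm20\phi_0)\le\max\{20,10+|a|\}\le20+|a|^2/40$, so $F(\pm20u_0)\le20.05$. Therefore

$$\mathbb E\big[h(\hat y)\mathbf 1\{h(\hat y)>40\}\big]\le2\,\mathbb E\psi_{0,20}(\hat y)\le0.1+40.1\delta.$$

Choose $j$ from (8) for the span of the support of $\hat a$. Splitting according to whether $h(\hat y)\le40$, and using $|\hat a|\le h(\hat y)$, we obtain

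$$\mathbb E\psi_{j,160}(\hat y)\le0.1(1+\delta)+0.1+40.1\delta.$$

On the other hand, $F(\pm160u_j)\ge160.5$, so $\mathbb E\psi_{j,160}(\hat y)\ge0.5-160.5\delta$. Together these force $\delta\ge0.3/200.7>1.4\times10^{-3}$. ∎

In (a) and (b), let $X$ consist of $0$, $\pm20\phi_0$ and all $\pm160\phi_j$, and include $f_0$ and $f_1$ in the family.

*Part (a).* Take $\tilde a=g/\mathbb E|g|$. Let $f_j(a)=|Q_ja|$, where $Q_j$ ranges over a $0.1$-net, in operator norm, of the orthogonal projections of rank $m/2$. Such a net needs at most $21^{m^2}$ elements, so we can take $m$ of order $\sqrt d$.

The variables $|Q_j\tilde a|$ and $|(I-Q_j)\tilde a|$ have the same law, and their sum is at least $|\tilde a|$. Hence $\mathbb Ef_j(\tilde a)\ge1/2$. If $k+1\le m/2$, some projection of rank $m/2$ vanishes on $W$, and its nearest net point satisfies (8).

*Part (b).* Let $\tilde a$ be uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$. Use the seminorms $f_J(a)=\max_{i\in J}|a_i|$ with $|J|=m/2$, each of which has mean $1/2$. There are fewer than $2^m$ of them, so we can take $m$ of order $d$.

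If $k+1\le m/200$, the orthogonal projection $\Pi$ onto $W$ satisfies $\sum_i|\Pi\mathbf e_i|^2\le m/200$. Thus at least $m/2$ indices have $|\Pi\mathbf e_i|\le0.1$, and any set $J$ of $m/2$ such indices satisfies (8).

*Part (c).* Fix a projection $Q$ of rank $m/2$, and let $O$ be uniform on $SO(m)$. The function $\|QOQ\|_F$ is 1-Lipschitz in $O$ and has mean at most $\sqrt{m/4}$. A 1-Lipschitz function on $SO(m)$ exceeds its mean by $t$ with probability at most $e^{-mt^2/C}$ [21]. Random selection therefore gives $e^{\Theta(m^2)}$ projections $Q_j$ of rank $m/2$ with $\operatorname{tr}(Q_iQ_j)\le3m/8$ for $i\ne j$.

Take $m$ of order $\sqrt d$, $f_j(a)=|Q_ja|$ and $X=\{R\phi_j\}$. Under hypothesis $j$, let $\tilde a=(I-\delta Q_j)g$ with $\delta=10\varepsilon$. As $R\to\infty$, decision $i$ costs $R+\mathbb E|Q_i\tilde a|+o(1)$.

Put $\alpha=\mathbb E|Q_jg|\ge\frac12\mathbb E|g|\ge\omega/2$. Then $\mathbb E|Q_j\tilde a|=(1-\delta)\alpha$. For $i\ne j$, rotational invariance gives

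$$\mathbb E|Q_i\tilde a|\ge\mathbb E\frac{(Q_ig)^T\tilde a}{|Q_ig|}=\alpha\Big(1-\frac{2\delta}m\operatorname{tr}(Q_iQ_j)\Big)\ge\Big(1-\frac{3\delta}4\Big)\alpha.$$

The gap is at least $\delta\alpha/4\ge1.25\,\varepsilon\omega$. For large $R$, an $\varepsilon\omega$-optimal decision thus identifies $j$.

Any two hypotheses have Kullback–Leibler divergence at most $C\delta^2m$, since all covariance eigenvalues lie in $[(1-\delta)^2,1]$. By Fano's inequality, identifying $j$ with probability $0.8$ from $k$ observations requires $Ck\delta^2m+\log2\ge m^2/C$. Hence $k\ge c_0\sqrt d/\varepsilon^2$. ∎

### A.3 Proof of Theorem 3

Add a root node $0$ and put $\mathbf e_0=0\in\mathbb R^n$. For an edge $e=\{i,j\}$, let $b_e=\mathbf e_i-\mathbf e_j$, with either orientation.

The next lemma is a form of the localization theorem of Schild, Rao and Srivastava [18], with the sharp logarithm of Gurel-Gurevich, Nachmias and Sachdeva [19]. We claim no novelty for the estimate or its entropy argument. We give the proof because we need this factorized form.

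**Lemma 4.** *Let a connected graph on $\{0,\dots,n\}$ have conductances $\beta_e>0$, and let $L=\sum_e\beta_eb_eb_e^T$. Let $q$ be a probability vector on the edges whose support meets every node. There is a measure $\nu$ on $\mathbb R^n$ such that*

$$L^{-1}=\int vv^T\,d\nu(v),\qquad\int\Big(\sum_e\sqrt{q_e\beta_e}\,|b_e^Tv|\Big)^2d\nu(v)\le2\log(n+1).$$

*Proof.* Let $\pi_i=\frac12\sum_{e\ni i}q_e$ and $\Pi=\operatorname{diag}(\pi)$. Let $\bar L$ be the full Laplacian on $n+1$ nodes. For $t>0$, the function $\varphi_{i,t}=\exp(-t\Pi^{-1}\bar L)\mathbf 1_{\{i\}}/\pi_i$ is a positive probability density with respect to $\pi$, and it tends to 1 as $t\to\infty$. Let $\nu$ give weight $2\pi_i\,dt$ to the vector $v_{i,t}=(\varphi_{i,t}(j)-\varphi_{i,t}(0))_{j=1}^n$.

For $u\in\mathbb R^n$, put $y=(-\sum_ju_j,u)$ and $\Omega=\Pi^{-1/2}\bar L\Pi^{-1/2}$. Since $\Pi^{-1/2}y\perp\ker\Omega$,

$$\int(u^Tv)^2d\nu=2\int_0^\infty y^T\Pi^{-1/2}e^{-2t\Omega}\Pi^{-1/2}y\,dt=y^T\Pi^{-1/2}\Omega^+\Pi^{-1/2}y.$$

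The vector $x=\Pi^{-1/2}\Omega^+\Pi^{-1/2}y$ solves $\bar Lx=y$, so the last expression equals $u^TL^{-1}u$.

For $a,a'>0$ we have $(a-a')^2\le\frac{a+a'}2(a-a')\log(a/a')$. Write $\varphi=\varphi_{i,t}$, and note that $\sum_{e=\{j,l\}}q_e\frac{\varphi(j)+\varphi(l)}2=1$. The Cauchy–Schwarz inequality gives

$$\Big(\sum_e\sqrt{q_e\beta_e}\,|b_e^Tv_{i,t}|\Big)^2\le\sum_{e=\{j,l\}}\beta_e(\varphi(j)-\varphi(l))\log\frac{\varphi(j)}{\varphi(l)}=-\frac d{dt}\sum_j\pi_j\varphi(j)\log\varphi(j).$$

The right side integrates over $t$ to $\log(1/\pi_i)$. Finally, $\sum_i\pi_i\log(1/\pi_i)\le\log(n+1)$. ∎

*Step 1: Routing on a tree.* Since $P$ has nonempty interior, $\ell_{ij}=2\|\mathbf e_i-\mathbf e_j\|$ is a metric on $\{0,\dots,n\}$. The polytope $P$ contains $0$ and is closed under coordinatewise maxima, so $\bar p=(\ell_{i0})_{i=1}^n$ belongs to $P$. For $i,j\ge1$ we have $\ell_{ij}\le c_{ij}+c_{ji}\le2\kappa c_{ij}$.

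Suppose $v_0=0$ and $|v_i-v_j|\le\ell_{ij}$ for all $i,j$. Then both vectors $\frac12(\bar p\pm v/(2\kappa))$ lie in $P$, and so $v^Tu\le4\kappa\|u\|$ for every $u$. By linear programming duality, every $u$ can be written as

$$u=\sum_{i,j}y_{ij}(\mathbf e_i-\mathbf e_j),\qquad\sum_{i,j}\ell_{ij}|y_{ij}|\le4\kappa\|u\|. \tag{9}$$

By [22, 23], there is a random tree on $\{0,\dots,n\}$, with edge lengths $\ell$, in which the expected distance between any $i$ and $j$ is at most $C\ell_{ij}\log n$. The vectors $b_e$ of a tree form a basis of $\mathbb R^n$, so $u=\sum_ey_e(u)b_e$ for linear functionals $y_e$. Routing each term of (9) along the tree shows that $\sum_e\ell_e|y_e(u)|$ has expectation at most $C\kappa\|u\|\log n$.

Write $y_e(\Sigma^{1/2}g)=a_e^Tg$ and average over $u=\Sigma^{1/2}g$. It follows that we can fix a tree $\mathcal T$ and positive numbers $\sigma_e\ge|a_e|$ with

$$\Lambda:=\sum_{e\in\mathcal T}\ell_e\sigma_e\le C\kappa\omega\log n. \tag{10}$$

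*Step 2: The sampling event.* Let $\tau(v)=\sum_{e\in\mathcal T}\sigma_e|b_e^Tv|$. The vector $\Sigma^{1/2}v=\sum_e(b_e^Tv)a_e$ belongs to $\tau(v)\operatorname{conv}\{\pm a_e/\sigma_e\}$. This convex hull has Gaussian width at most $\sqrt{2\log(2n)}$. By (G1) and Markov's inequality, with probability at least $0.9$,

$$\Big|\sqrt{v^T\hat\Sigma v}-\sqrt{v^T\Sigma v}\Big|\le\eta\,\tau(v)\quad\forall v\in\mathbb R^n,\qquad\eta=C\sqrt{(\log n)/k}. \tag{11}$$

The rest of the proof is deterministic on this event.

*Step 3: Smoothing.* Put $w_0=0$, $c_{0j}=p_j$ and $c_{j0}=0$. Then $P$ is defined by the inequalities $s_{ij}(w):=c_{ij}-w_j+w_i\ge0$. For $\delta,\lambda>0$, let

$$\Psi(w)=\frac\delta2\sum_{e\in\mathcal T}\frac{\sigma_e}{\ell_e}(b_e^Tw)^2+\lambda\sum_{i\ne j}s_{ij}(w)\log s_{ij}(w),\qquad h_\delta(u)=\max_{w\in P}\{w^Tu-\Psi(w)\}.$$

Since $|b_e^Tw|\le\ell_e$ on $P$, we can choose $\lambda$ so small that $|h_\delta-h|\le\delta\Lambda$ everywhere.

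The slope of $s\log s$ at $0$ is $-\infty$, so the maximizer $w(u)$ is interior and solves $\nabla\Psi(w)=u$. Thus $h_\delta$ is smooth, with $\nabla h_\delta(u)=w(u)$ and $\nabla^2h_\delta(u)=L^{-1}$, where $L=\nabla^2\Psi(w(u))$. This matrix has the form in Lemma 4, with $\beta_e\ge\delta\sigma_e/\ell_e$ on $\mathcal T$. In particular, the Hessian of $h_\delta$ is bounded. Taking $q_e=\ell_e\sigma_e/\Lambda$ on $\mathcal T$, we obtain for every $u$ a measure $\nu$ with

$$\nabla^2h_\delta(u)=\int vv^Td\nu,\qquad\int\tau(v)^2d\nu\le\frac{2\Lambda\log(n+1)}\delta. \tag{12}$$

*Step 4: Comparison.* For $0<\gamma\le1$, (11) implies $v^T\hat\Sigma v\le(1+\gamma)v^T\Sigma v+2\eta^2\tau(v)^2/\gamma$. By (12), for every $u$,

$$\big\langle\nabla^2h_\delta(u),\ \hat\Sigma-(1+\gamma)\Sigma\big\rangle\le\frac{4\eta^2\Lambda\log(n+1)}{\gamma\delta}.$$

Subadditivity gives $\mathbb Eh(u+\sqrt{1+\gamma}\,\tilde z_0)\le F(u)+\gamma F(0)/2$. Applying (G3) to $h_\delta$, we conclude that

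$$\hat F(u)\le F(u)+\frac\gamma2F(0)+2\delta\Lambda+\frac{2\eta^2\Lambda\log(n+1)}{\gamma\delta}. \tag{13}$$

Take $\gamma=\varepsilon/4$ and $\delta=\varepsilon\omega/(8\Lambda)$. By (10) and (11), the last term is at most $C\kappa^2\omega\log^4n/(k\varepsilon^2)$, which is at most $\varepsilon\omega/2$ by the hypothesis on $k$. Hence $\hat F\le F+\varepsilon\omega$, and in particular $\hat F(0)\le2\omega$.

Inequality (11) is symmetric in $\Sigma$ and $\hat\Sigma$, so (13) also holds with $F$ and $\hat F$ exchanged. This gives $F\le\hat F+\varepsilon\omega$.

The extension in Section 2.3 follows by conditioning on $(\tilde y,\tilde r)$ and using the positive homogeneity of $h$. ∎
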